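# The minimax regret of combining initial segments of lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner fills $N$ slots with the tops of $K$ disjoint lists and pays one unit for every requested item that it does not hold. Warmuth, Koolen and Helmbold bounded the regret of Hedge for this problem and conjectured a matching lower bound in terms of the loss $B$ of the best combined list. We determine the minimax regret up to absolute constants for every $N$, $K$, $B$ and number of trials $T$. When $T$ is unrestricted, the result proves their conjecture. When $T$ is given, it improves their upper bound: we construct a polynomial-time algorithm with regret $O(\sqrt{T(K+\ln N)})$, whereas Hedge can be forced to suffer $\Omega(\sqrt{TK\ln(N/K)})$ with any fixed learning rate. The algorithm occasionally gives up a few base lists and uses the freed slots to round up all the others.

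*Keywords:* Online learning, Caching, Minimax regret, Relative loss bounds

## 1. Introduction

We study the list combination problem of Warmuth, Koolen and Helmbold [13]. There are $K$ base lists of length $N$, for instance the rankings of $K$ caching policies. A combined list holds an initial segment of each, with $N$ items in total. The learner chooses a combined list before each request. Its regret is its expected number of misses minus that of the best fixed combined list.

Let $R(B,T)$ be the minimax regret over sequences of at most $T$ requests on which some combined list has at most $B$ misses. Put
$$D=K\ln\Big(1+\frac NK\Big),\qquad \lambda=\ln\Big(2+\frac{T}{B+K}\Big).$$

**Theorem 1.1.** *For all $N\ge1$, $K\ge2$, $T\ge1$ and $0\le B\le T$,*
$$R(B,T)=\Theta\Big(\min\Big\{\,T,\ \ \sqrt{BD}+D,\ \ \sqrt{BK\lambda}+K\lambda+\sqrt{T\ln(N+1)}\,\Big\}\Big),$$
*with absolute constants. The upper bound is attained by a randomized algorithm whose running time is polynomial in $N$, $K$ and $T$.*

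The two extreme cases have different answers:
$$\sup_T R(B,T)=\Theta\big(\sqrt{BD}+D\big),\tag{1}$$
$$R(T,T)=\Theta\Big(\min\Big\{T,\ \sqrt{T\big(\min\{K,N\}+\ln N\big)}\Big\}\Big).\tag{2}$$

**Previous work.** For $K\le N$, the main result of [13] is an implementation of Hedge [8] with regret $O(\sqrt{BD}+D)$ and time $O(KN\ln N)$ per trial. That paper proves the lower bound $\Omega(\max\{\sqrt{BK},\sqrt{B\ln N}\})$ and conjectures $\Omega(\sqrt{BK\ln(N/K)})$. We know of no later improvement of these bounds. Equation (1) proves the conjecture. Equation (2) replaces the product $K\ln(N/K)$ in their horizon bound by the sum $K+\ln N$. Our algorithm is much slower than theirs.

For a cache that may hold any $N$ items, the regret is $\Theta(\sqrt{NT})$, by Paschos et al. [12] and Bhattacharjee et al. [3]. Their arguments already give (2) for $K\ge 2N$ and large $T$, where the order within the lists plays no role. Fan et al. [7] show that Hedge is within a factor $O(\sqrt{\ln d})$ of optimal on every subset of $\{0,1\}^d$, that it is optimal for certain path problems, and that it is suboptimal for sets of fixed size. Their adversary may choose any bounded linear loss. Ours can only request one item, so their lower bounds do not transfer.

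**Trading lists for precision.** Hedge learns all binary digits of a segment length at the same rate. A low-order digit, however, matters only for requests near the end of the segment, and rounding the segment up catches these requests. We pay for the rounding by emptying a random group of lists. The extra hits then allow a higher learning rate for the low-order digits. Rates that depend on the scale are familiar from algorithmic chaining [6]. Our regularizer is a multiscale entropy of the kind used in [4], applied to marginals as in Component Hedge [10].

**Parallel binary searches.** The lower bounds of [13] use either a binary search on one pair of lists or a single decision on each of many pairs. Staged searches of this kind also appear in [2]. The obstacle to searching on all pairs at once is that the learner can move slots between pairs. We use two kinds of requests that together make such moves unprofitable.

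**Outline of the paper.** Section 2 fixes notation and proves the bound $O(\sqrt{BD}+D)$ for all $N$ and $K$. Section 3 solves a constrained batch problem. The online algorithm is in Section 4 and the lower bounds are in Section 5. Section 6 treats duplicates, and Section 7 lists open problems. The running time is analyzed in Appendix A.

## 2. Setting

The set of combined lists is
$$\mathbb C=\Big\{c\in\mathbb Z_{\ge0}^K:\ \sum_k c_k=N\Big\}.$$
A request is a slot $(k,i)$ with $1\le k\le K$ and $1\le i\le N$. Its loss is $\ell(c)=\mathbb 1[c_k<i]$. As in [13], requests that lie on no base list are ignored. We write $\ell_t$ for the loss in trial $t$, $\ell_t(q)$ for its mean under a distribution $q$, and $\ell_{\rm tot}=\sum_t\ell_t$. The learner knows $B$ and $T$. It may play a vector with sum below $N$, since filling the remaining slots cannot hurt.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We abbreviate
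$$V(x)=\sqrt{Bx}+x,\qquad L=\lfloor\log_2N\rfloor+1=\Theta(\ln(N+1)).$$
Hedge with rate $\eta$ on $E$ experts with losses in $[0,1]$ has expected loss at most
$$(1+\eta)\Big(B^*+\frac{\ln E}{\eta}\Big),\tag{3}$$
where $B^*$ is the loss of the best expert [8].

### 2.1. Following the regularized leader

Let $d(a,b)=a\ln(a/b)-a+b\ge0$, with $d(0,b)=b$. For $\theta>0$, minimizing over $a$ gives
$$a+\theta\, d(a,b)\ \ge\ \theta(1-e^{-1/\theta})\,b\ \ge\ \frac{\theta}{1+\theta}\,b.\tag{4}$$
The outer inequality also holds for $\theta=0$.

Fix a nonempty class $\mathcal C\subseteq\mathbb C$ and a finite indexed family of events $e\subseteq\mathbb C$. Each event has a coefficient $\omega_e\ge0$ and a prior weight $\pi_e>0$. Terms with coefficient zero are omitted. For distributions $p,q$ on $\mathcal C$, define
$$\Psi(q)=\sum_e\omega_e\,d(q(e),\pi_e),\qquad \Delta(q,p)=\sum_e\omega_e\,d(q(e),p(e)).$$
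Let $p_t$ minimize $F_t=\Psi+\sum_{s<t}\ell_s$. We identify a list $c$ with its point mass. The following is standard.

**Fact 2.1.** *For every distribution $q$ on $\mathcal C$ we have $F_t(q)\ge F_t(p_t)+\Delta(q,p_t)$. Consequently, for every $c\in\mathcal C$,*
$$\sum_t\big[\ell_t(p_{t+1})+\Delta(p_{t+1},p_t)\big]\le \ell_{\rm tot}(c)+\Psi(c).$$

*Proof.* The derivative of $F_t$ at $p_t$ in the direction $q-p_t$ is nonnegative. Hence no event has $p_t(e)=0<q(e)$, since that would make the derivative $-\infty$. Direct expansion now shows that the derivative equals $F_t(q)-F_t(p_t)-\Delta(q,p_t)$.

Taking $q=p_{t+1}$ bounds the $t$-th bracket by $F_{t+1}(p_{t+1})-F_t(p_t)$. These differences telescope, $F_1\ge0$, and the final minimum is at most the value at $c$. □

### 2.2. The bound without a horizon

If $K\le N$, then $\ln|\mathbb C|\le\ln\binom{N+K}{K}\le D+K\le3D$, and we use Hedge as in [13].

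If $K>N$, we play $p_t$ for the class $\mathbb C$ and the $KN$ events $\{c_k<i\}$, each with coefficient $1/\eta$ and prior weight $1$. This is a form of Component Hedge [10] on the omitted slots. Every combined list has $\Psi(c)=N/\eta$, and (4) gives $\ell_t(q)+\Delta(q,p_t)\ge\ell_t(p_t)/(1+\eta)$. By Fact 2.1, the bound (3) holds with $N$ in place of $\ln E$. In this case $N\le D/\ln2$.

In both cases the regret is at most $\eta B+3D(1+1/\eta)$. Choosing $\eta=\sqrt{D/(B+D)}$ proves:

**Fact 2.2.** $R(B,T)\lesssim V(D)$.

## 3. Batch algorithm for a given profile

The online algorithm will guess the approximate shape of the best combined list. For $0\le j<L$, let $a_j(c)$ be the number of entries of $c$ that are at least $2^j$. The *profile* $\alpha$ of $c$ is obtained by rounding each nonzero $a_j(c)$ down to a power of two.

A profile is a nonincreasing sequence of length $L$ over $\lfloor\log_2K\rfloor+2$ possible values. There are at most $2^{L+\lfloor\log_2K\rfloor+1}\le4NK$ such sequences. For each of them define
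$$\mathbb C_\alpha=\{c\in\mathbb C:\ a_j(c)\ge\alpha_j\text{ for all }j\},\qquad v_r=\max\{2^j:\ \alpha_j\ge r\}\quad(1\le r\le K),$$
where the maximum of the empty set is $0$. Then $v_1\ge\dots\ge v_K$, and $v_r\ge2^j$ exactly when $r\le\alpha_j$.

Given $c$, rank the base lists by decreasing $c_k$, breaking ties by index. Then $c\in\mathbb C_\alpha$ if and only if, for every $r$, the entry of rank $r$ is at least $v_r$. We discard the sequences with $\sum_rv_r>N$, which are those with an empty class.

We use the following result of [5,11]. In a graph with nonnegative integer edge weights written in unary, a perfect matching of a prescribed total weight can be found in randomized polynomial time whenever one exists.

**Lemma 3.1.** *Given tables $f_k:\{0,\dots,N\}\to[-H,H]$, one can minimize $\sum_kf_k(c_k)$ over $\mathbb C_\alpha$ to within $\epsilon$, with probability at least $1-\delta$, in time polynomial in $N$, $K$, $H/\epsilon$ and $\ln(1/\delta)$.*

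*Proof.* It suffices to minimize the sum of the integers $\tilde f_k(n)=\lfloor(f_k(n)+H)K/\epsilon\rfloor$. Join list $k$ to rank $r$ by one edge for each $n\in\{v_r,\dots,N\}$, and give this edge the weight $n+(KN+1)\tilde f_k(n)$. A perfect matching of weight $N+(KN+1)z$ exists exactly when some $c\in\mathbb C_\alpha$ has $\sum_k\tilde f_k(c_k)=z$. Try all of the polynomially many values of $z$. To remove parallel edges, replace each edge by a path of three edges and put its weight on the first. □

## 4. The randomized online algorithm based on trading

The algorithm has two parameters, an integer $M\ge1$ and a rate $\eta\in[1/M,1]$. Put $\rho=\eta M\ge1$. Sections 4.1–4.3 construct a learner for one fixed profile $\alpha$, and Section 4.4 combines these learners.

### 4.1. Groups and trades

We partition the ranks $1,\dots,K$ into *groups*. Each odd rank is a group by itself. An even rank that equals $2^u$ times an odd number is grouped with all ranks congruent to it modulo $2^{2u+1}$. For each $u\ge1$ there are $2^u$ such residue classes.

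The *level* of a group $G$ is the largest $h\in\{1,\dots,L\}$ with $\sum_{r\in G}v_r\ge K2^h$, or $0$ if there is none. For $0\le j<L$, let $g_j$ be the number of groups of level greater than $j$.

A *cell of level $h$* is an integer interval $[n2^h,(n+1)2^h)\subseteq[0,2^L)$ with $n$ an integer. To *trade* a group $G$ of level $h$ in a list $c\in\mathbb C_\alpha$, do the following:

1. Set the entries whose ranks lie in $G$ to zero.
2. Raise every other entry to the largest element of its cell of level $h$.

For $h\ge1$, the first step frees at least $K2^h$ slots and the second uses fewer than that. For $h=0$ nothing is raised. So the result can always be played.

The next lemma shows that the groups are plentiful at the scales where many digits must be learned.

**Lemma 4.1.** $\displaystyle\sum_{j=0}^{L-1}\frac{\alpha_j}{\rho+g_j}\le 2L+\frac K\rho\,(2\log_2\rho+12).$

*Proof.* The left side is the sum of $1/(\rho+g_j)$ over all pairs $(r,j)$ with $v_r\ge2^j$. For such a pair write $v_r=2^{j+s}$.

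First consider the pairs with $2^s\ge2K$. For fixed $j$, their ranks form an initial segment of $1,\dots,K$. At least half of these ranks are odd, and each odd one is a group counted by $g_j$. These pairs therefore contribute at most $2$ for each $j$.

For the remaining pairs, put $n=2K/2^s>1$ and $y=r/(4n)$. A group with at least $n$ members in $\{1,\dots,r\}$ is counted by $g_j$, because $nv_r=K2^{j+1}$. Suppose $y\ge4$, and let $u\ge1$ be maximal with $4^u\le y$. Each of the $2^u$ residue classes belonging to $u$ has at least $\lfloor r/2^{2u+1}\rfloor\ge\lfloor2n\rfloor\ge n$ members in $\{1,\dots,r\}$. Hence $g_j\ge2^u\ge\sqrt y/2$. If $y<4$, then $\sqrt y/2<1\le\rho$. In either case
$$\rho+g_j\ \ge\ \max\Big\{\rho,\ \sqrt{r2^s/(32K)}\Big\}.$$

Now fix $r$ and sum over $s\ge0$. The square root is below $\rho$ for at most $\log_2(K/r)+2\log_2\rho+6$ values of $s$, and each of these contributes at most $1/\rho$. The other values contribute a geometric series with sum less than $4/\rho$. Finally, $\sum_r\log_2(K/r)=\log_2(K^K/K!)\le2K$. □

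### 4.2. The learner for one profile

Select the $M$ groups of highest level, adding empty groups of level $0$ if there are fewer than $M$. A uniformly random selected group has level greater than $j$ with probability $\gamma_j=\min\{1,g_j/M\}$. Digit $j$ receives the inverse learning rate
$$\theta_j=\frac{1-\gamma_j}{\eta+\gamma_j}.$$
These numbers are nondecreasing in $j$ and satisfy
$$\frac{\theta_j}{1+\theta_j}=\frac{1-\gamma_j}{1+\eta},\qquad \theta_j\le\frac{M}{\rho+g_j}\le\frac1\eta.\tag{5}$$

Define a prior $\pi$ on $\{0,\dots,2^L-1\}$ by drawing the binary digits in the order $j=L-1,\dots,0$. As long as all digits so far are zero, digit $j$ is one with probability $\sigma_j=\max\{\alpha_j,1\}/(2K)\le1/2$. After the first one, all digits are fair coin flips.

We apply Section 2.1 to the class $\mathbb C_\alpha$. There is an event $\{c_k\in I\}$ for each list $k$ and each cell $I$ of level $0\le h<L$. Its prior weight is $\pi(I)$ and its coefficient is $\theta_h-\theta_{h-1}$, where $\theta_{-1}=0$.

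**In trial $t$, the learner draws $c$ from $p_t$, trades a uniformly random selected group, and plays the result.**

To analyze one trial, fix the request $(k,i)$. Let $J_j$ be the set of nonnegative integers $x<i$ such that $j$ is the highest digit in which $x$ and $i$ differ. The sets $J_0,\dots,J_{L-1}$ partition $[0,i)$, and $J_j$ is either empty or a cell of level $j$. Write $q(J_j)$ for $q(c_k\in J_j)$, so that $\ell_t(q)=\sum_jq(J_j)$.

If $c_k\in J_j$, then $c_k$ and $i$ share their cell at every level above $j$. A trade at such a level therefore yields a hit, unless it empties list $k$. The groups are disjoint, so list $k$ is emptied with probability at most $1/M$. Thus
$$\mathbb P(\text{miss in trial }t)\le\frac1M+\sum_j(1-\gamma_j)\,p_t(J_j).\tag{6}$$

For each $h$, the sets $J_j$ with $j\ge h$ are disjoint unions of cells of level $h$. The function $d$ is nonnegative, and it is subadditive by the log-sum inequality. Keeping only the events of list $k$, we obtain
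$$\Delta(q,p_t)\ \ge\ \sum_h(\theta_h-\theta_{h-1})\sum_{j\ge h}d\big(q(J_j),p_t(J_j)\big)=\sum_j\theta_j\,d\big(q(J_j),p_t(J_j)\big).\tag{7}$$
Now (4) and (5) give
$$\ell_t(q)+\Delta(q,p_t)\ \ge\ \frac1{1+\eta}\sum_j(1-\gamma_j)\,p_t(J_j).$$
This is the sum that appears in (6). By Fact 2.1, for every $c\in\mathbb C_\alpha$ the learner's expected loss is at most
$$\frac TM+(1+\eta)\big(\ell_{\rm tot}(c)+\Psi(c)\big).\tag{8}$$

### 4.3. The cost of the comparator

Suppose that $\alpha$ is the profile of $c$. Let $b_{k,j}$ be the negative logarithm of the prior probability of digit $j$ of $c_k$, given its higher digits. The cells of level $h$ form a partition, so for list $k$ their $d$-terms add up to $\sum_{j\ge h}b_{k,j}$. Therefore
$$\Psi(c)=\sum_j\theta_j\sum_kb_{k,j}.$$
There are three kinds of digits.

- *Leading zeros.* Each costs $-\ln(1-\sigma_j)\le2\sigma_j$, for a total of at most $\max\{\alpha_j,1\}$ at position $j$. If $\alpha_j=0$, then $N/K<2^j\le N$, which holds for at most $K$ positions.
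- *Digits after the leading one.* Each costs $\ln2$, and there are at most $a_j(c)\le2\alpha_j$ of them at position $j$.
- *Leading ones.* If the entry of rank $r$ has its leading one at position $j$, then $r\le a_j(c)\le2\alpha_j$. This digit costs $\ln(2K/\alpha_j)\le\ln(4K/r)$. The sum over all ranks is at most $3K$.

Using (5) and Lemma 4.1, we conclude that
$$\Psi(c)\le3\sum_j\theta_j\alpha_j+\frac{4K}\eta\le6ML+\frac K\eta\,(6\log_2\rho+40).\tag{9}$$

### 4.4. Combining the profiles and tuning

Run one learner for each $\alpha$, and combine them by Hedge with rate $\eta$, using their miss probabilities as losses. Apply (8) and (9) to the best combined list $c$ and its profile. By (3), the regret is at most
$$3\eta B+\frac{2T}M+4\Psi(c)+\frac{2\ln(4NK)}\eta\ \lesssim\ \eta B+\frac TM+ML+\frac{K\ln(1+\eta M)}{\eta}.\tag{10}$$
Here we used $(\ln N)/\eta\le ML$ and $\eta M\ge1$.

Let $U=V(K\lambda)+\sqrt{TL}$. If $U\ge T$, every learner has regret at most $U$. Otherwise choose
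$$M=\lceil T/U\rceil\le 2T/U,\qquad \eta=\frac{U}{\max\{U,B\}}\in[1/M,1].$$
The first three terms on the right of (10) are at most $U$, $U$ and $2U$. Since $U\ge K/2$, we have $\eta M\le6T/(B+K)$ and hence $\ln(1+\eta M)\le3\lambda$. Moreover $K\lambda/\eta=\max\{K\lambda,\,BK\lambda/U\}\le U$. We have shown:

**Theorem 4.2.** *The tuned trading algorithm has expected regret*
$$O\big(\sqrt{BK\lambda}+K\lambda+\sqrt{T\ln(N+1)}\big).$$

Together with Fact 2.2 and the trivial bound $T$, this gives the upper bound in Theorem 1.1.

## 5. Lower bounds

We construct random request sequences that do not depend on the learner. Every realization respects the loss budget and the horizon, so the average regret is a lower bound on $R(B,T)$.

### 5.1. Tests and guards

Fix positive integers $m$ and $S$ with $2m\le K$ and $m4^{S-1}\le N$. The adversary uses the first $2m$ lists and plays $S$ stages. Define
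$$w_s=4^{S-s}\Big\lfloor\frac N{m4^{S-1}}\Big\rfloor\quad(1\le s\le S),\qquad w_{S+1}=0,\qquad \delta_s=w_s-w_{s+1}\ge\tfrac34w_s.$$
Note that $N/2\le mw_1\le N$.

The adversary maintains a *commitment* $x\in\mathbb Z_{\ge0}^K$, initially $(N-mw_1,0,\dots,0)$. Its entries only increase. The *slack* $N-\sum_kx_k$ is $mw_s$ at the start of stage $s$ and $mw_{s+1}$ at its end. The final commitment is therefore a combined list $c^*$.

In stage $s$, let $z_k=\min\{1,x_k/(mw_s)\}$ and $Z=\sum_kz_k$. Each trial is drawn as follows.

- With probability $z_k/(1+Z)$ it is a *guard* of list $k$, which requests $(k,x_k)$.
- With probability $1/(1+Z)$ it is a *test*, which requests $(k,x_k+u)$. Here $k$ is uniform on $\{1,\dots,2m\}$, and the *depth* $u\ge1$ is drawn independently.

The list $c^*$ never misses a guard. Guards are a randomized version of the requests to dead pairs and to the padding item in [13, Section 5.4].

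**Lemma 5.1.** *Suppose that, for some $\kappa\le2$, the depths in every stage $s$ satisfy $\mathbb P(u\le y)\le\kappa y/w_s$ for all $y\ge0$. Then the expected loss of every learner is at least $1-\kappa/2$ times the expected number of tests.*

*Proof.* Condition on the past and on the learner's list $c$. Let $A=\{k:c_k<x_k\}$. The slack is at most $mw_s$, so
$$\sum_{k\notin A}(c_k-x_k)\le mw_s+\sum_{k\in A}x_k.$$
Hence $c$ hits a test with probability at most
$$\min\Big\{1,\ \frac{\kappa}{2mw_s}\Big(mw_s+\sum_{k\in A}x_k\Big)\Big\}\le\frac\kappa2+\sum_{k\in A}z_k.$$
It misses the guards of all lists in $A$. Its total miss probability is thus at least $(1-\kappa/2)/(1+Z)$, which is $1-\kappa/2$ times the probability of a test. Sum over the trials. □

Let
$$P=3\min\{m,4^{S-1}\}.$$
Since $Z\le\min\{2m,\,N/(mw_s)\}\le2\min\{m,4^{S-1}\}$, we have $1+Z\le P$. A *round* is a run of trials that ends at its first test or after $P$ trials, whichever comes first. The commitment is constant during a round. Each round contains a test with probability at least $1-(1-1/P)^P\ge1/2$.

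### 5.2. The noise-free case

Let each stage consist of $m$ rounds, and let every test in stage $s$ have depth $\delta_s$. After each round, add $\delta_s$ to the commitment of the tested list, or to that of list $1$ if there was no test.

The slack decreases as required, and it is at least $\delta_s$ at every test. So all requested slots exist, and $c^*$ has no misses. Lemma 5.1 applies with $\kappa=4/3$, and the expected number of tests is at least $mS/2$. Hence
$$R(0,\,PmS)\ge mS/6.\tag{11}$$

### 5.3. The noisy case

Now let each stage consist of $n\ge m$ rounds, with depths uniform on $\{1,\dots,w_s\}$. Split the $2m$ lists into $m$ fixed pairs. The commitment changes only at the end of a stage. At that point, the list in each pair that was tested more often during the stage *wins*, and its commitment grows by $\delta_s$. Ties are broken by a fair coin.

The slack during stage $s$ is $mw_s$, so all requested slots exist. There are at most $PnS$ trials, and $c^*$ has at most $nS$ misses. By Lemma 5.1 with $\kappa=1$, the learner's expected loss is at least half the expected number of tests. We show that $c^*$ does better.

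Fix a stage $s$ and a pair $\{a,b\}$, and let $n_a,n_b$ be their numbers of tests in this stage. With $x$ the commitment during the stage, put $y_a=c^*_a-x_a$ and $y_b=c^*_b-x_b$. Then $y_a+y_b=w_s$. The depths influence no other part of the construction. Averaging over them, the number of misses of $c^*$ on these tests is
$$n_a\Big(1-\frac{y_a}{w_s}\Big)+n_b\Big(1-\frac{y_b}{w_s}\Big)=\frac{n_a+n_b}2-\frac{(n_a-n_b)(y_a-y_b)}{2w_s}.$$
In every later stage, $a$ and $b$ are equally likely to win, whatever the past. Given the history through stage $s$, the mean of $y_a-y_b$ is therefore $\delta_s$ if $a$ won stage $s$, and $-\delta_s$ otherwise. With $X=n_a-n_b$, the subtracted term has expectation
$$\frac{\delta_s}{2w_s}\,\mathbb E|X|\ge\frac38\,\mathbb E|X|.$$

Given the history before stage $s$, the variable $X$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. Each is nonzero with probability at least $1/(2m)$. Thus $\mu=\mathbb EX^2\ge n/(2m)\ge1/2$, and $\mathbb EX^4\le\mu+3\mu^2\le5\mu^2$. By Hölder's inequality,
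$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{\frac{n}{10m}}.$$
Summing over the $m$ pairs and $S$ stages gives
$$R(nS,\,PnS)\ge S\sqrt{nm}/9.\tag{12}$$

To combine the two cases, let $B'=\min\{B,T/P\}$. If $B'\le mS$, use (11). Otherwise use (12) with $n=\lfloor B'/S\rfloor\ge m$. Since $R$ is monotone in both arguments, we obtain:

**Theorem 5.2.** *If $2m\le K$, $m4^{S-1}\le N$ and $PmS\le T$, where $P=3\min\{m,4^{S-1}\}$, then*
$$R(B,T)\gtrsim mS+\sqrt{mS\,\min\{B,T/P\}}.$$

### 5.4. Choosing the parameters

A single request, drawn uniformly from $(1,N)$ and $(2,N)$, shows that $R(B,T)\ge1/2$. We may therefore assume $T\ge3$. The minimum in Theorem 1.1 is at most $A_1+A_2$, where
$$A_1=\min\{T,V(D),V(K\lambda)\},\qquad A_2=\min\{T,V(D),\sqrt{TL}\}.$$
We show that $R=R(B,T)$ is at least a constant times each of them.

**The first term.** Let $m=\min\{\lfloor K/2\rfloor,N,\lfloor T/3\rfloor\}$. With $S=1$ we have $P=3$ and $T/P\ge B/3$, so Theorem 5.2 gives $R\gtrsim V(m)$. This suffices if $m=\lfloor T/3\rfloor$. It also suffices if $m=N$, because $N\ge D$.

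Otherwise $m=\lfloor K/2\rfloor$. Choose
$$S=1+\Big\lfloor\min\Big\{\log_4\frac Nm,\ \log_8\max\Big\{1,\frac T{3(B+K)}\Big\}\Big\}\Big\rfloor.$$
If $S>1$, then $PS\le3\cdot8^{S-1}\le T/(B+K)$, so that $PmS\le T$ and $T/P\ge B$. Hence $R\gtrsim V(mS)$, which we already know when $S=1$. Since $S\gtrsim\min\{\ln(1+N/K),\lambda\}$, it follows that $R\gtrsim A_1$.

**The second term for $N\le K^2$.** If $T\ge(B+K)\sqrt K$, then $D\le K\ln(1+K)\le2K\lambda$. If not, then
$$TL\le(B+K)\sqrt K\,(2\log_2K+1)\lesssim(B+K)K,$$
so $\sqrt{TL}\lesssim V(K\lambda)$. In both cases $A_2\lesssim A_1\lesssim R$.

**The second term for $N>K^2$.** Let $S=1+\lfloor\log_{16}N\rfloor\gtrsim L$. Every $m\le K/2$ then satisfies $m4^{S-1}\le N$. If $T<3S$, apply Theorem 5.2 with $m=1$ and only $\lfloor T/3\rfloor$ stages to get $R\gtrsim T$. Otherwise take
$$m=\min\big\{\lfloor K/2\rfloor,\ \lfloor\sqrt{T/(3S)}\rfloor\big\}.$$
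Because $P\le3m$, the theorem applies and gives
$$R\gtrsim mS+\min\{\sqrt{BmS},\sqrt{TS}\}.$$
If $m=\lfloor K/2\rfloor$, then $mS\gtrsim KL\ge D$. If not, then $mS\gtrsim\sqrt{TS}$. Either way $R\gtrsim A_2$.

This proves the lower bound in Theorem 1.1.

### 5.5. Hedge is suboptimal for a given horizon

The improvement in (2) cannot come from a better analysis of Hedge. We treat small and large learning rates separately, as in [1,7].

Let $K\le N$ and $E=|\mathbb C|\ge3$, so that $\ln E=\Theta(D)$ by [13, Eq. (1)]. Assume $T\ge4K^2\ln E$, and put $\eta_0=\sqrt{(\ln E)/T}$.

Suppose $\eta\le\eta_0$. Fix a combined list $c$ with all entries positive and request the slots $(k,c_k)$ cyclically. Then $c$ has no misses, and every other combined list has at least $\lfloor T/K\rfloor\ge(\ln E)/\eta_0$. By Jensen's inequality, the loss of Hedge is at least
$$-\frac1\eta\ln\Big(\frac1E\sum_{c'\in\mathbb C}e^{-\eta\,\ell_{\rm tot}(c')}\Big).$$
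This expression is nonincreasing in $\eta$. At $\eta_0$ it is at least $\ln(E/2)/\eta_0\gtrsim\sqrt{T\ln E}$.

Suppose $\eta>\eta_0$. Alternate between position $\lfloor N/2\rfloor+1$ of list $1$ and the same position of list $2$. No combined list holds both slots. Before each pair of requests, the combined lists holding the first slot have the same total weight as those holding the second. So Hedge hits the first request with probability at most $1/2$ and the second with probability at most $1/(1+e^{\eta})$. The best combined list has one hit per pair. The regret is at least $\frac12\lfloor T/2\rfloor\tanh(\eta/2)\gtrsim\eta_0T=\sqrt{T\ln E}$.

**Theorem 5.3.** *If $K\le N$ and $T\ge4K^2\ln|\mathbb C|$, then Hedge with the uniform prior and any fixed learning rate has worst-case regret $\Omega(\sqrt{TD})$.*

For example, when $N=2^K$, Hedge has regret $\Omega(K\sqrt T)$ and the trading algorithm has regret $O(\sqrt{KT})$.

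## 6. Lists with duplicates

When an item may occur on several base lists, [13] uses a linearized loss that counts the missed copies. Equation (1) also gives the minimax regret for that model, with $B$ a budget on the linearized loss.

The lower bound carries over because disjoint lists are a special case. For $K\le N$, Fact B.1 of [13] gives regret $\sqrt{2BD'}+D'$, where
$$D'=K\ln\frac{N+K-1}{K-1}+N\ln\frac{N+K-1}{N}\le2D+K\lesssim D.$$
For $K>N$, the proof in Section 2.2 still applies: use (4) once for each slot that holds the requested item.

## 7. Open problems

Theorem 1.1 settles the order of the regret for disjoint lists. Several questions remain.

- Our running time is a polynomial of high degree. Can the minimax regret be reached in $O(KN\ln N)$ time per trial, as Hedge's regret is in [13]?
- We have not optimized constants. What is the leading constant in (1) when $B$ and $N/K$ are large?
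- With duplicates, a single trade can cause several misses. What is the minimax regret for the linearized loss when the horizon is given?

## Appendix A. Running time

Here "polynomial" means polynomial in $N$, $K$ and $T$. We show that an approximate minimizer of $F_t$ can be computed in polynomial time and can be used in place of $p_t$.

**Computing it.** The function $F_t$ depends only on the marginals $q(c_k=n)$. Its regularizer has $O(NK)$ terms, and all $\omega_e$ and $|\ln\pi_e|$ are polynomially bounded. Replace $a\ln a$ in each term by $(a+\xi)\ln(a+\xi)$, which changes it by $O(\sqrt\xi)$ on $[0,1]$. Given an inverse-polynomial $\epsilon$, a suitable inverse-polynomial $\xi$ yields a convex function $f$ within $\epsilon/4$ of $F_t$, with polynomially bounded gradient and Hessian. So for some polynomially bounded $C\ge1$,
$$f(x+s(y-x))\le f(x)+s\langle\nabla f(x),y-x\rangle+Cs^2$$
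for all feasible marginal vectors $x,y$ and all $s\in[0,1]$.

We run the Frank–Wolfe method with approximate linear minimization [9] and step size $s=\epsilon/(8C)$. In each step, Lemma 3.1 finds a list in $\mathbb C_\alpha$ whose marginal vector $y$ minimizes $\langle\nabla f(x),y\rangle$ to within $Cs$. We then move to $x+s(y-x)$. By convexity, an optimality gap $\Gamma$ becomes at most $(1-s)\Gamma+2Cs^2$. After polynomially many steps the gap is at most $\epsilon/2$. The result is an explicit mixture $q$ of polynomially many lists in $\mathbb C_\alpha$, with $F_t(q)\le F_t(p_t)+\epsilon$.

**Using it.** Fact 2.1 gives $\Delta(q,p_t)\le\epsilon$. If $\gamma_j<1$, then $\theta_j\ge1/(2M)$. Since $d(a,b)\ge(a-b)^2/2$ on $[0,1]^2$, inequality (7) gives
$$|q(J_j)-p_t(J_j)|\le2\sqrt{M\epsilon}$$
for all such $j$. Sampling from $q$ therefore raises the bound (6) by at most $2L\sqrt{M\epsilon}$. Choose $\epsilon$ so that this is at most $1/T$. Make the total failure probability of all calls to Lemma 3.1 at most $1/T$ as well. The expected regret then grows by $O(1)$.

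There are at most $4NK$ learners, and their miss probabilities can be computed from their explicit mixtures. The whole algorithm thus runs in polynomial time. The same argument implements the learner of Section 2.2 for $K>N$, using the class $\mathbb C_0=\mathbb C$ and the single event of the requested slot in place of (7). For $K\le N$, an efficient implementation of Hedge is given in [13]. This completes the proof of Theorem 1.1.
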